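# Characterizations of exponential models by symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santacroce, Siri and Trivellato proved that two positive densities lie in the same maximal exponential model if and only if they generate the same exponential Orlicz space. We replace this space by an arbitrary symmetric ideal $X$ of measurable functions, normed or not. On an atomless probability space, $X(p)=X(q)$ holds exactly when $\log(q/p)$ belongs, under both densities, to an explicit ideal $X^\sharp$. We then determine all ideals, and in particular all Orlicz spaces, that characterize maximal exponential models on every probability space. For symmetric Banach spaces, we also determine when the characterization is uniform in the densities, and which fundamental functions can occur.

## 1. Introduction

Pistone and Sempi [13] made the set of positive probability densities into a Banach manifold, modelled at a density $p$ on the Orlicz space $L^{\Phi_1}(p)$, where $\Phi_1(x)=\cosh x-1$. Its components are the maximal exponential models $\mathcal E(p)$. Cena and Pistone [5] described them by open exponential arcs and showed that $L^{\Phi_1}$ is constant on each of them. Santacroce, Siri and Trivellato [14] proved the converse, so that
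$$
q\in\mathcal E(p)\iff L^{\Phi_1}(p)=L^{\Phi_1}(q)\iff \log\frac qp\in L^{\Phi_1}(p)\cap L^{\Phi_1}(q).
$$
Later work added a condition on the conjugate spaces [15] and explicit constants for the change of density [16]. One-sided inclusions are discussed in [3].

Changes of measure have also been studied in the theory of weighted spaces. Embedding criteria were found by Krbec and Pick [11] for Orlicz spaces and by Krbec and Lang [10] for Orlicz–Lorentz spaces. Hudzik and Krbec [9] described the weights that leave a given Orlicz space unchanged, and the Young functions for which such a weight can be unbounded.

Here we find the exact scope of both equivalences above among symmetric (rearrangement invariant) spaces. On atomless probability spaces, the second one has a version for every symmetric ideal $X$: there is a unique symmetric ideal $X^\sharp$ such that $X(p)=X(q)$ if and only if $\log(q/p)\in X^\sharp(p)\cap X^\sharp(q)$. For Orlicz spaces this is an alternative to the criteria just quoted, but the result needs neither a Young function nor a norm.

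The first equivalence holds, on every probability space, precisely when $X^\sharp=L^{\Phi_1}$, and we express this by two conditions on $X$. For an Orlicz space $L^\Phi$, they mean that $\Phi$ is finite and that, for some $K,R>1$,
$$
\Phi(x)^2\le\Phi(Kx)\le\Phi(x)^R\qquad\text{for all large }x.
$$
We also characterize the symmetric Banach spaces for which the equivalence is uniform over families of densities. Uniformity is automatic for Orlicz spaces but fails in general. Finally, every symmetric ideal other than $L^\infty$ contains a symmetric Banach space that characterizes exponential models.

Two tools come from other subjects. The operator $f\mapsto f^*(t^2)$ is the one used by Astashkin and Lykov in extrapolation theory [1, 2]. Our last construction adapts the coding device of Maurey and Rosenthal [12], which Gowers [8] used in an unconditional setting.

Sections 2 and 3 collect what we need about symmetric spaces and arcs. The results are in Section 4, which treats in turn general ideals, exponential models, uniform bounds and fundamental functions. One construction is postponed to the Appendix.

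## 2. Preliminaries on symmetric spaces

Our reference for rearrangements and Orlicz spaces is [4]. Let $(\Omega,\mathcal F,\mu)$ be a probability space and $\mathcal P$ the set of its a.s. positive densities. For $p,q\in\mathcal P$, we write $P,Q$ for the corresponding probabilities and $\mathbb E_p,\mathbb E_q$ for the expectations.

The decreasing rearrangement of a real random variable $u$ under $p$ is the nonnegative, nonincreasing, right-continuous function $u_p^*$ on $(0,1)$ determined by
$$
u_p^*(t)>\lambda\iff P(|u|>\lambda)>t,\qquad \lambda\ge0. \tag{1}
$$
The interval $(0,1)$ always carries Lebesgue measure, and there we simply write $f^*$.

**Definition 2.1.** A *symmetric ideal* is a vector space $X$ of measurable functions on $(0,1)$ that contains the constants and is such that $f\in X$ and $h^*\le f^*$ imply $h\in X$. It is a *symmetric Banach space* if it has a complete norm for which, in this situation, $\|h\|_X\le\|f\|_X$. For $p\in\mathcal P$ we put
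$$
X(p)=\{u:u_p^*\in X\},
$$
and, in the Banach case, $\|u\|_{X,p}=\|u_p^*\|_X$, with value $+\infty$ outside $X(p)$.

If $f\in X$, then $f^*(\cdot/2)\in X$, because it is the rearrangement of the sum of two disjoint translates of $f^*\mathbf 1_{(0,1/2)}$. In the Banach case its norm is at most $2\|f\|_X$. Since $(u+v)_p^*(t)\le u_p^*(t/2)+v_p^*(t/2)$, the set $X(p)$ is a vector space.

The *fundamental function* of a symmetric Banach space is $\varphi_X(t)=\|\mathbf 1_{(0,t)}\|_X$, $0<t\le1$. It is nondecreasing and
$$
f^*(t)\,\varphi_X(t)\le\|f\|_X. \tag{2}
$$

A *Young function* is an even convex function $\Phi:\mathbb R\to[0,\infty]$ that vanishes at $0$, is finite near $0$ and tends to infinity at infinity. For $X=L^\Phi$ with the Luxemburg norm, $X(p)$ is the usual Orlicz space $L^\Phi(p)$. If $\Phi$ is finite, then $\varphi_X(t)=1/\Phi^{-1}(1/t)$. Otherwise $L^\Phi=L^\infty$.

For $b>0$, the space $\exp L^b$ consists of the $f$ such that $\exp(\varepsilon|f|^b)$ is integrable for some $\varepsilon>0$. Equivalently, $f^*(t)=O(\log^{1/b}(e/t))$. In particular $L^{\Phi_1}=\exp L^1$.

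We shall use the following standard boundedness principle.

**Lemma 2.2.** *Let $X$ be a symmetric Banach space. Let $N:X(p)\to[0,\infty)$ be positively homogeneous, with $N(u)\le N(v)$ whenever $|u|\le|v|$. Then $N\le C\|\cdot\|_{X,p}$ for some constant $C$.*

*Proof.* Otherwise there are $u_n$ with $\|u_n\|_{X,p}\le2^{-n}$ and $N(u_n)\ge n$. Take a sequence $(f_n)$ on $(0,1)$ with the joint law that $(|u_n|)$ has under $P$. The series $\sum f_n$ converges in $X$, hence in measure by (2). Thus $v=\sum|u_n|\in X(p)$, and $N(v)\ge n$ for all $n$, which is impossible. ∎

## 3. Exponential and mixture arcs

**Definition 3.1.** Densities $p,q\in\mathcal P$ are joined by an *open exponential arc* if $p^{1-\theta}q^\theta$ is integrable for all $\theta$ in a neighborhood of $[0,1]$. They are joined by an *open mixture arc* if $(1-\theta)p+\theta q\in\mathcal P$ for all $\theta$ in such a neighborhood.

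Let $K_p(u)=\log\mathbb E_p(e^u)$ on the subspace of centered elements of $L^{\Phi_1}(p)$. The *maximal exponential model* $\mathcal E(p)$ is the set of densities $e^{u-K_p(u)}p$ with $u$ in the interior of $\{K_p<\infty\}$.

**Theorem 3.2** ([14, Theorem 4.7]). *For $p,q\in\mathcal P$, the following are equivalent:*

1. *$q\in\mathcal E(p)$;*
2. *$p$ and $q$ are joined by an open exponential arc;*
3. *$\mathcal E(p)=\mathcal E(q)$;*
4. *$L^{\Phi_1}(p)=L^{\Phi_1}(q)$;*
5. *$\log(q/p)\in L^{\Phi_1}(p)\cap L^{\Phi_1}(q)$;*
6. *$q/p\in L^{1+\varepsilon}(p)$ and $p/q\in L^{1+\varepsilon}(q)$ for some $\varepsilon>0$.*

Similarly, $p$ and $q$ are joined by an open mixture arc if and only if $\log(q/p)$ is bounded [14, Theorem 4.11]. We also note that $\mathbb E_p((q/p)^{1+\varepsilon})=\mathbb E_q((q/p)^\varepsilon)$, so
$$
q/p\in L^{1+\varepsilon}(p)\text{ for some }\varepsilon>0\iff\log^+(q/p)\in L^{\Phi_1}(q). \tag{3}
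$$

## 4. Main results on exponential models and symmetric spaces

### 4.1. Change of density in a symmetric ideal

**Definition 4.1.** For measurable $f,g$ on $(0,1)$, set
$$
\tau_g(t)=te^{-g^*(t)},\qquad T_gf=f^*\circ\tau_g.
$$
For a symmetric ideal $X$, set $X^\sharp=\{g:\ T_gf\in X\text{ for all }f\in X\}$.

The map $\tau_g$ is strictly increasing and right-continuous, and $\tau_g(t)\le t$. Hence $T_gf$ is its own rearrangement and $T_gf\ge f^*$. Two preliminary results lead to Theorem 4.4.

**Lemma 4.2.** *The set $X^\sharp$ is a symmetric ideal, and $X^\sharp\subseteq(X^\sharp)^\sharp$.*

*Proof.* The set $X^\sharp$ contains the constants because $X$ is stable under $f\mapsto f^*(\cdot/2)$. If $h^*\le g^*$, then $T_hf\le T_gf$, so $g\in X^\sharp$ implies $h\in X^\sharp$.

Let $g,h\in X^\sharp$ and $f\in X$. Then $f^*\circ\tau_h\circ\tau_g=T_gT_hf\in X$, and
$$
\tau_h(\tau_g(t))=t\exp\bigl(-g^*(t)-T_gh(t)\bigr). \tag{4}
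$$
Since $T_gh\ge h^*$, we have $\tau_{g+h}(t)\ge\tau_h(\tau_g(t/2))$. Therefore $T_{g+h}f\le(T_gT_hf)(\cdot/2)$, and $g+h\in X^\sharp$. This proves that $X^\sharp$ is a symmetric ideal.

Formula (4) also gives $\tau_{T_gh}\ge\tau_h\circ\tau_g$. Thus $T_gh\in X^\sharp$ for every $h\in X^\sharp$, that is, $g\in(X^\sharp)^\sharp$. ∎

**Proposition 4.3.** *Let $p,q\in\mathcal P$ and $v=\log^+(q/p)$. If $g^*\ge v_q^*$, then every random variable $u$ satisfies*
$$
u_q^*(t)\le(T_gu_p^*)(t/2),\qquad0<t<1. \tag{5}
$$
*Consequently, for any symmetric ideal $X$, the condition $v\in X^\sharp(q)$ implies $X(p)\subseteq X(q)$. The converse holds if $\mu$ is atomless.*

*Proof.* By (1), $Q(v>g^*(t/2))\le t/2$. Outside this event, $p\ge e^{-g^*(t/2)}q$. Hence $Q(A)>t$ implies $P(A)>\tau_g(t/2)$. Taking $A=\{|u|>\lambda\}$ and using (1) gives (5). The inclusion follows on choosing $g=v_q^*$.

Now let $\mu$ be atomless and $X(p)\subseteq X(q)$, and put $g=v_q^*$. We may assume that $g(t_0)>0$ for some $t_0$. By Ryff's theorem [4, Chapter 2, Theorem 7.5], there is a random variable $U$, uniform on $(0,1)$ under $Q$, such that $v=g(U)$ a.s.

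Since $P$ and $Q$ are equivalent, $H(t)=P(U\le t)$ is continuous and strictly increasing, and $H(U)$ is uniform under $P$. On $\{U\le t_0\}$ we have $p=e^{-v}q$. Hence
$$
H(t)=\int_0^te^{-g(s)}\,ds\le\tau_g(t),\qquad t\le t_0.
$$
Let $f\in X$. Then $f^*(H(U))\in X(p)\subseteq X(q)$, which means that $f^*\circ H\in X$. As $T_gf\le f^*\circ H+T_gf(t_0)$, we obtain $g\in X^\sharp$. ∎

For a symmetric ideal $Y$, we write $p\sim_Yq$ when $\log(q/p)\in Y(p)\cap Y(q)$. The next theorem extends the equivalence of conditions 4 and 5 of Theorem 3.2.

**Theorem 4.4.** *Let $X$ be a symmetric ideal, let $\mu$ be atomless and let $p,q\in\mathcal P$. The following are equivalent:*

1. *$X(p)=X(q)$;*
2. *$\log^+(q/p)\in X^\sharp(q)$ and $\log^+(p/q)\in X^\sharp(p)$;*
3. *$\log(q/p)\in X^\sharp(p)\cap X^\sharp(q)$.*

*These conditions imply $X^\sharp(p)=X^\sharp(q)$. Moreover, $X^\sharp$ is the only symmetric ideal $Y$ such that $X(p)=X(q)\iff p\sim_Yq$ for all positive densities on $(0,1)$.*

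*Proof.* Proposition 4.3 gives $1\Leftrightarrow2$, and $3\Rightarrow2$ is clear. Assume 2. By Lemma 4.2, Proposition 4.3 applies in both directions to the ideal $X^\sharp$, so $X^\sharp(p)=X^\sharp(q)$. This vector space contains both the positive and the negative part of $\log(q/p)$, which proves 3.

For uniqueness, let $g$ be measurable on $(0,1)$ and take
$$
q=1,\qquad p=e^{-g^*}/Z,\qquad Z=\int_0^1e^{-g^*}\,dt\le1. \tag{6}
$$
The ratio $p/q$ is bounded, so $Y(q)\subseteq Y(p)$ for every symmetric ideal $Y$, by Proposition 4.3. Since $\log(q/p)=g^*+\log Z$, we have $p\sim_Yq$ if and only if $g\in Y$. Thus the relation $\sim_Y$ determines $Y$. ∎

Conversely, every equivalence relation of the form $\sim_Y$ arises in this way.

**Proposition 4.5.** *For a symmetric ideal $Y$, the following are equivalent:*

1. *$\sim_Y$ is transitive on the positive densities on $(0,1)$;*
2. *$Y\subseteq Y^\sharp$;*
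3. *$Y=X^\sharp$ for some symmetric ideal $X$.*

*Proof.* Theorem 4.4 gives $3\Rightarrow1$.

Assume 1, let $g,h\in Y$, and take $p,q$ as in (6), so that $q\sim_Yp$. Put $H(t)=\int_0^tp$ and $v=h^*(ZH)$. Then $v_p^*=h^*(Z\,\cdot)\in Y$. The density $r\propto e^{-v}p$ has $r/p$ bounded, so $p\sim_Yr$. By transitivity, $g^*+v\in Y$. Since $ZH\le\tau_g$, we have $T_gh\le v$, and 2 follows.

Assume 2, and let $X=\{f:f^*\le1/\tau_h\text{ for some }h\in Y\}$. This is a symmetric ideal: if $h_1,h_2$ serve for $f_1,f_2$, then $\log4+h_1^*(\cdot/2)+h_2^*(\cdot/2)$ serves for $f_1+f_2$. If $g\in Y$ and $h$ serves for $f$, then by (4) the function $g^*+T_gh\in Y$ serves for $T_gf$. Hence $Y\subseteq X^\sharp$. If $g\in X^\sharp$, the choice $f(t)=1/t$ gives $1/\tau_g\le1/\tau_h$ for some $h\in Y$, so $g\in Y$. ∎

**Example 4.6.** Let $X$ be a symmetric Banach space and $g\in X^\sharp$. By Lemma 2.2, $\|T_gf\|_X\le C\|f\|_X$. Testing on $f=\mathbf 1_{(0,\tau_g(t))}$ gives
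$$
\varphi_X(t)\le C\varphi_X(\tau_g(t)). \tag{7}
$$
For $X=L^a$, $1\le a<\infty$, this forces $g$ to be bounded. Thus $(L^a)^\sharp=L^\infty$, and Theorem 4.4 describes connection by open mixture arcs.

Next let $a>1$ and $1/a+1/b=1$, and let $\Phi(x)=\exp(\log^ax)$ for large $x$. For $X=L^\Phi$ we have $\varphi_X(e^{-s})=\exp(-s^{1/a})$ for large $s$. So (7) says that $(s+g^*(e^{-s}))^{1/a}-s^{1/a}$ stays bounded as $s\to\infty$, which is equivalent to $g\in\exp L^b$.

Conversely, (7) and (2) give $T_gf\le C\|f\|_X/\varphi_X$. The function $1/\varphi_X$ is in $L^\Phi$, because $\int_1^\infty\exp((s^{1/a}-1)^a-s)\,ds<\infty$. Hence $(L^\Phi)^\sharp=\exp L^b$. For $a=2$ and atomless $\mu$, the equality $L^\Phi(p)=L^\Phi(q)$ thus means that $\log(q/p)$ is sub-Gaussian under both densities.

### 4.2. Characterizations of exponential models

From here on, $\mu$ may have atoms.

**Definition 4.7.** A symmetric ideal $X$ *detects exponential models* if, on every probability space and for all $p,q\in\mathcal P$,
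$$
X(p)=X(q)\iff q\in\mathcal E(p).
$$

Put $Sf(t)=f^*(t^2)$, so that $S=T_g$ for $g(t)=\log(1/t)$. By a *null sequence* we mean a strictly decreasing sequence $\mathbf t=(t_n)_{n\ge1}$ in $(0,1)$ with limit $0$. For such a sequence, define the nonincreasing function
$$
J_{\mathbf t}f=\sum_{n\ge1}f^*(t_n^{\,n})\,\mathbf 1_{[t_{n+1},t_n)}.
$$
We consider two conditions on $X$:

- **(S)** $Sf\in X$ for every $f\in X$.
- **(N)** For every null sequence $\mathbf t$, there is $f\in X$ with $J_{\mathbf t}f\notin X$.

**Theorem 4.8.** *For a symmetric ideal $X$, the following are equivalent:*

1. *$X$ detects exponential models;*
2. *$X(p)=X(q)\iff q\in\mathcal E(p)$, for all positive densities on $(0,1)$;*
3. *$X^\sharp=L^{\Phi_1}$;*
4. *$X$ satisfies (S) and (N);*
5. *on every probability space, $X(p)\subseteq X(q)$ if and only if $q/p\in L^{1+\varepsilon}(p)$ for some $\varepsilon>0$.*

*Proof.* The implication $5\Rightarrow1$ follows from Theorem 3.2, and $1\Rightarrow2$ is trivial. Theorem 3.2 and the uniqueness in Theorem 4.4 give $2\Rightarrow3$.

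$3\Rightarrow4$. Condition (S) holds because $\log(1/t)\in L^{\Phi_1}$. Suppose that $J_{\mathbf t}X\subseteq X$ for some null sequence, and let
$$
g=\sum_{n\ge1}n\log(1/t_n)\,\mathbf 1_{[t_{n+1},t_n)}.
$$
Then $g=g^*$. Also $g\notin L^{\Phi_1}$, since $\int_0^1e^{\varepsilon g}\ge t_n^{1-n\varepsilon}$ for every $n$ and every $\varepsilon>0$. For $t\in[t_{n+1},t_n)$,
$$
\tau_g(t)=t\,t_n^n\ge\min(t,t_n^n)^2.
$$
Hence $T_gf\le Sf+J_{\mathbf t}Sf\in X$ for all $f\in X$. So $g\in X^\sharp$, a contradiction.

$4\Rightarrow5$. By (S), the ideal $X^\sharp$ contains $\log(1/t)$, and therefore all of $L^{\Phi_1}$. The "if" part now follows from (3) and Proposition 4.3.

For the other part, let $w=q/p$ and suppose that $\mathbb E_q(w^\varepsilon)=\infty$ for every $\varepsilon>0$. For each $n$ there are arbitrarily large $\lambda$ with $Q(w>\lambda)\ge\lambda^{-1/n}$, since otherwise $\mathbb E_q(w^{1/(2n)})<\infty$. Choose such levels $\lambda_n\uparrow\infty$ so that, with $A_n=\{w>\lambda_n\}$, the numbers $t_n=Q(A_n)$ form a null sequence. Markov's inequality gives
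$$
P(A_n)\le1/\lambda_n\le t_n^n.
$$
Take $f$ from (N) and put $u=\sum_nf^*(t_n^n)\mathbf 1_{A_n\setminus A_{n+1}}$. Then $u_q^*=J_{\mathbf t}f\notin X$.

On the other hand, for $\lambda\ge0$ the event $\{u>\lambda\}$ is either empty or equal to some $A_m$ with $f^*(t_m^m)>\lambda$. By (1), its $P$-probability is at most the measure of $\{|f|>\lambda\}$. Hence $u_p^*\le f^*$, and $u\in X(p)\setminus X(q)$. ∎

**Example 4.9.** Let $X=\bigcap_{r<\infty}L^r$. Hölder's inequality, applied to $\|Sf\|_r^r=\int_0^1f^*(t)^r(2\sqrt t)^{-1}\,dt$, gives
$$
\|Sf\|_r\le2\|f\|_{4r},\qquad r\ge1, \tag{8}
$$
so (S) holds. Given a null sequence, let $f=\sup_nt_n^{-1}\mathbf 1_{(0,t_n^{n-1})}$. Then $\|f\|_r^r\le\sum_nt_n^{n-1-r}<\infty$, whereas $\|J_{\mathbf t}f\|_2^2\ge1/t_n$ for all $n$. So (N) holds too. Thus $q\in\mathcal E(p)$ if and only if the same random variables have finite moments of all orders under $p$ and under $q$.

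### 4.3. Uniform bounds and Orlicz spaces

Let $X$ be a symmetric Banach space. We compare the two quantities
$$
c_X(p,q)=\sup_{\|u\|_{X,p}\le1}\|u\|_{X,q},\qquad
\rho(p,q)=\inf\Bigl\{r\ge1:\int p^{-1/r}q^{1+1/r}\,d\mu\le2\Bigr\},
$$
both with values in $[1,\infty]$. By Lemma 2.2, the first is finite exactly when $X(p)\subseteq X(q)$. The reciprocal of the second measures how far the exponential arc extends beyond $q$ with normalizing constant at most $2$. By dominated convergence, $\rho(p,q)$ is finite exactly when $q/p\in L^{1+\varepsilon}(p)$ for some $\varepsilon>0$.

In the uniform statement, (N) is replaced by a condition on the fundamental function:

- **(D)** There is $R>1$ such that $\varphi_X(t^R)\le\frac12\varphi_X(t)$ for $0<t\le\frac12$.

It suffices to have this inequality for small $t$, since $R$ can then be enlarged. By iteration, (D) is unaffected if $\varphi_X$ is replaced by an equivalent function, that is, one whose ratio to $\varphi_X$ is bounded above and away from zero.

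**Theorem 4.10.** *For a symmetric Banach space $X$, the following are equivalent:*

1. *on every family of pairs $(p,q)$, defined on arbitrary probability spaces, $c_X$ is bounded if and only if $\rho$ is bounded;*
2. *$X$ satisfies (S) and (D);*
3. *there are $a,b,C>0$, depending only on $X$, such that every pair satisfies*
$$
C^{-1}\rho(p,q)^a\le c_X(p,q)\le C\rho(p,q)^b.
$$

*Proof.* Write $\varphi=\varphi_X$ and $w=q/p$. Under (S), Lemma 2.2 provides $L\ge2$ with $\|Sf\|_X\le L\|f\|_X$. The implication $3\Rightarrow1$ is clear.

$2\Rightarrow3$. Let $r\ge1$ and $\mathbb E_q(w^{1/r})\le2$. By Markov's inequality, (5) applies with $g(t)=r\log(2/t)$. Choose an integer $m$ with $r+1\le2^m\le4r$. Then $\tau_g(t/2)\ge(t/4)^{2^m}$, so $u_q^*(t)\le(S^mu_p^*)(t/4)$. Hence
$$
c_X(p,q)\le4L^m\le4(4r)^{\log_2L},
$$
which gives the upper bound.

For the lower bound, let $c=c_X(p,q)<\infty$. Let $m$ be the least integer with $2^m>c$, and put $M=R^m\le Rc^{\log_2R}$. For a non-null event $A$ and $t=Q(A)/2$, condition (D) gives
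$$
\varphi(t^M)\le2^{-m}\varphi(Q(A))\le2^{-m}c\,\varphi(P(A))<\varphi(P(A)).
$$
Thus $Q(A)\le2P(A)^{1/M}$. As in the theory of $A_\infty$ weights [6], such an inequality yields higher integrability. Indeed, $Q(w>\lambda)\le2\lambda^{-1/M}$, so
$$
\mathbb E_q\bigl(w^{1/(3M)}\bigr)\le1+\int_1^\infty2y^{-3}\,dy=2.
$$
Therefore $\rho(p,q)\le3Rc^{\log_2R}$.

$1\Rightarrow2$. Families consisting of one pair give condition 5 of Theorem 4.8, and hence (S). Suppose that (D) fails. For each $n\ge4$, choose $t_n\le\frac12$ with $\varphi(t_n)<2\varphi(t_n^n)$. On $(0,1)$, let
$$
g_n=n\log(1/t_n)\mathbf 1_{(0,t_n)},\qquad q=1,\qquad p_n=e^{-g_n}/Z_n,
$$
where the normalizing constant satisfies $\frac12\le Z_n\le1$. Then $\log^+(q/p_n)\le g_n$. As in the proof of Theorem 4.8,
$$
T_{g_n}f\le Sf+Sf(t_n^n)\mathbf 1_{(0,t_n)}.
$$
By (2), the right side has norm at most $3L\|f\|_X$. So (5) gives $c_X(p_n,q)\le6L$. However, for $1\le r\le n/4$,
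$$
\mathbb E_q\bigl((q/p_n)^{1/r}\bigr)\ge\tfrac12t_n^{1-n/r}\ge4.
$$
Thus $\rho(p_n,q)\ge n/4$, contradicting 1. ∎

We can now list all Young functions that may replace $\Phi_1$ in condition 4 of Theorem 3.2.

**Corollary 4.11.** *For a Young function $\Phi$, the following are equivalent:*

1. *$L^\Phi$ detects exponential models;*
2. *$L^\Phi$ satisfies the conditions of Theorem 4.10;*
3. *$\Phi$ is finite, and there are $K,R>1$ with $\Phi(x)^2\le\Phi(Kx)\le\Phi(x)^R$ for all large $x$.*

*Proof.* If $\Phi$ is not finite, then $L^\Phi=L^\infty$ and all three statements fail. Let $\Phi$ be finite, and put $X=L^\Phi$ and $\varphi(t)=1/\Phi^{-1}(1/t)$. Condition 3 can be rewritten as
$$
\varphi(t)\le K\varphi(t^2),\qquad K\varphi(t^R)\le\varphi(t)\qquad\text{for all small }t. \tag{9}
$$

$3\Rightarrow2$. Iterating the second inequality gives (D). If $\|f\|_X\le1$, then (2) and the first inequality give, for small $t$,
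$$
Sf(t)\le\Phi^{-1}(t^{-2})\le K^2\Phi^{-1}(t^{-1/2}).
$$
So $\Phi(Sf/K^2)$ is integrable, and (S) holds.

$2\Rightarrow1$. This follows from condition 5 of Theorem 4.8.

$1\Rightarrow3$. By Theorem 4.8 and Lemma 2.2, $\|Sf\|_X\le K\|f\|_X$ for some $K>1$. Testing on $\mathbf 1_{(0,t^2)}$ gives the first inequality in (9). The second follows by iteration from (D), which we now prove.

If (D) fails, there is a null sequence $\delta_n\le2^{-n}$ with $\varphi(\delta_n)<2\varphi(\delta_n^{2n})$. Put $t_n=\delta_n^2$. For $\|f\|_X\le1$, (2) gives $f^*(t_n^n)\le2\Phi^{-1}(1/\delta_n)$. Hence
$$
\int_0^1\Phi(J_{\mathbf t}f/2)\,dt\le\sum_nt_n/\delta_n\le1,
$$
which contradicts (N). ∎

**Remark 4.12.** Let $\Psi$ be conjugate to $\Phi$. The spaces $L^\Phi(p)$ and $pL^\Psi(p)$ are Köthe duals of each other with respect to $\mu$. Hence the mixture transport $v\mapsto(p/q)v$ of [7, 14] maps $L^\Psi(p)$ onto $L^\Psi(q)$ exactly when $L^\Phi(p)=L^\Phi(q)$. So Corollary 4.11 also determines all Young functions for which this transport characterizes exponential models, as it does for $\Phi_1$ [15].

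### 4.4. Fundamental functions

One might expect (N) to be equivalent to (D) for every symmetric Banach space satisfying (S). In fact, (N) imposes no rate of decay on the fundamental function.

**Theorem 4.13.** *Let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. The following are equivalent:*

1. *some symmetric Banach space with fundamental function equivalent to $\varphi$ detects exponential models;*
2. *$\varphi(0+)=0$, and there is $K>1$ such that $\varphi(t)\le K\varphi(t^2)$ for all $t$.*

*Proof.* Let $X$ be as in 1. The inequality follows from (S) and Lemma 2.2, by testing on indicators. If $\varphi(0+)>0$, then (2) gives $X=L^\infty$, which violates (N). The converse is proved in the Appendix. ∎

**Corollary 4.14.** *Every symmetric ideal other than $L^\infty$ contains a symmetric Banach space that detects exponential models.*

*Proof.* The ideal contains an unbounded function $z=z^*\ge1$. Set $z(1)=1$ and
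$$
1/\varphi(t)=\inf_{m=0,1,2,\dots}2^mz\bigl(t^{2^{-m}}\bigr).
$$
Then $\varphi$ is nondecreasing, $\varphi(0+)=0$, $\varphi(t)\le2\varphi(t^2)$ and $1/\varphi\le z$. By (2), every $f$ in the space given by Theorem 4.13 satisfies $f^*\le Cz$ for some $C$. ∎

**Counterexample 4.15.** Let $\Phi(x)=\exp(e^{|x|})-e$. By Corollary 4.11, $L^\Phi$ does not detect exponential models. Its fundamental function $\varphi(t)=1/\log\log(e+1/t)$ satisfies condition 2 of Theorem 4.13, so another space $X$ with an equivalent fundamental function does detect them.

For every $R>1$, we have $\varphi(t^R)/\varphi(t)\to1$ as $t\to0$. Thus $X$ fails (D), and the conditions of Theorem 4.10 are strictly stronger than those of Theorem 4.8.

## Appendix

We prove $2\Rightarrow1$ in Theorem 4.13. The norm will be a supremum over sequences of sets in which the size of each set encodes its predecessors, as in [12].

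**Building blocks.** Put $\omega(s)=\varphi(e^{-s})$ and $\beta=1+\log_2K$. The function $\omega$ is nonincreasing, tends to $0$, and satisfies $\omega(s)\le K\omega(2s)$. Hence $\omega(s)\le K(\ell/s)^{\beta-1}\omega(\ell)$ for $0<s\le\ell$.

For integers $s\ge1$ and reals $\ell>0$, define
$$
N_s(f)=\omega(s)\sup_{r\ge s}(s/r)^\beta\|f\|_r,\qquad
k(s,\ell)=\begin{cases}s/\ell,&s\le\ell,\\ \omega(s)/\omega(\ell),&s>\ell.\end{cases}
$$
Let $B=K\beta^\beta$. If $A$ has measure $e^{-\ell}$, then
$$
N_s(\mathbf 1_A)\le B\,\omega(\ell)\,k(s,\ell),\qquad\text{and}\qquad N_s(\mathbf 1_A)\ge\omega(s)/e\quad\text{if }\ell\le s. \tag{10}
$$
For $s\le\ell$, the upper bound follows from $(s/r)^\beta e^{-\ell/r}\le(s/\ell)^\beta\beta^\beta$. For $s>\ell$, it follows from $N_s(\mathbf 1_A)\le\omega(s)$. The lower bound is obtained at $r=s$.

Call a set of positive numbers *sparse* if any two of its elements $s<s'$ satisfy $s'\ge2s$ and $\omega(s')\le\omega(s)/2$. Summing two geometric series shows that, for a finite sparse set $D$,
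$$
\sum_{s\in D}k(s,\ell)\le4,\qquad\sum_{\ell\in D}k(s,\ell)\le4. \tag{11}
$$

**The space.** Fix an injection $\sigma$ from the countable set of finite sequences of finite sets of positive integers into $\{4^{\nu^2}:\nu=0,1,\dots\}$, with value $1$ at the empty sequence. A *chain* is a finite sequence $(F_1,\dots,F_m)$ of finite sets of positive integers, with sparse union, such that
$$
\max F_i<\min F_{i+1},\qquad|F_i|=\sigma(F_1,\dots,F_{i-1}).
$$
The sets in a chain have distinct sizes. Each singleton forms a chain, and every infinite sparse set of integers contains chains of every length.

Let $X$ consist of the functions for which
$$
\|f\|_X=\sup_{\text{chains}}\ \sum_i|F_i|^{-1/2}\sum_{s\in F_i}N_s(f)
$$
is finite. This norm is monotone in $f^*$, dominates $\omega(1)\|f\|_1$, and is continuous along increasing sequences of nonnegative functions.

By (10) and (11),
$$
\omega(\lceil\ell\rceil)/e\le\|\mathbf 1_{(0,e^{-\ell})}\|_X\le4B\,\omega(\ell).
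$$
Letting $\ell\to0$ shows that $X$ contains the constants. So $X$ is a Banach function space in the sense of [4, Chapter 1], and in particular it is complete. The ratio $\omega(\lceil\ell\rceil)/\omega(\ell)$ is at least $1/K$ for $\ell\ge1$, and at least $\omega(1)/\omega(0)$ for $\ell<1$. Thus $\varphi_X$ is equivalent to $\varphi$.

By (8), $N_s(Sf)\le2\cdot4^\beta N_s(f)$, so (S) holds. In view of Theorem 4.8, only (N) remains to be proved.

**Test functions.** Let $\mathbf t$ be a null sequence. Choose indices $n_1<n_2<\cdots$ growing so fast that the numbers
$$
s_j=\lceil\log(1/t_{n_j})\rceil,\qquad\ell_j=(n_j-1)\log(1/t_{n_j})
$$
satisfy $s_j\le2^{-j}\ell_j$ and $\omega(s_{j+1})\le2^{-j}\omega(\ell_j)$. Then $s_j<\ell_j<s_{j+1}$, and both $\{s_j\}$ and $\{\ell_j\}$ are sparse. Moreover,
$$
\sum_{j,j'}k(s_{j'},\ell_j)\le\sum_j\Bigl(\frac{2s_j}{\ell_j}+\frac{2\omega(s_{j+1})}{\omega(\ell_j)}\Bigr)\le4. \tag{12}
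$$

Given $m$, take a chain $(G_1,\dots,G_m)$ inside $\{s_j\}$ and set
$$
f=\sum_{i=1}^m|G_i|^{-1/2}\sum_{j:\,s_j\in G_i}\frac{\mathbf 1_{(0,e^{-\ell_j})}}{\omega(\ell_j)}.
$$
Let $s_j\in G_i$. Since $t_{n_j}^{n_j}<e^{-\ell_j}$, we have $J_{\mathbf t}f\ge|G_i|^{-1/2}\omega(\ell_j)^{-1}$ on $(0,t_{n_j})$. By (10) and $\omega(s_j)\ge\omega(\ell_j)$, it follows that $N_{s_j}(J_{\mathbf t}f)\ge|G_i|^{-1/2}/e$. Using the chain $(G_i)$ in the definition of the norm, we get
$$
\|J_{\mathbf t}f\|_X\ge m/e. \tag{13}
$$

**The norm of $f$.** Let $(F_h)$ be any chain. By (10), its contribution to the supremum defining $\|f\|_X$ is at most $B\sum_{h,i}a_{hi}$, where
$$
a_{hi}=\frac1{\sqrt{|F_h||G_i|}}\sum_{s\in F_h}\ \sum_{j:\,s_j\in G_i}k(s,\ell_j)\le\frac{4\min(|F_h|,|G_i|)}{\sqrt{|F_h||G_i|}}.
$$
The inequality comes from (11). Since sizes within a chain are distinct, the pairs with $|F_h|\ne|G_i|$ contribute to $\sum a_{hi}$ at most
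$$
4\sum_{\nu\ne\nu'}2^{-|\nu^2-\nu'^2|}\le8\sum_{\nu\ge1}\nu\,2^{-(2\nu-1)}<8.
$$
If $|F_h|=|G_i|$, the injectivity of $\sigma$ forces $h=i$ and $F_1=G_1,\dots,F_{i-1}=G_{i-1}$. Among these pairs, the one with the largest index contributes at most $4$. All the others have $F_i=G_i$, so together they contribute at most $4$, by (12).

Therefore $\|f\|_X\le16B$ for every $m$. By (13) and Lemma 2.2, $J_{\mathbf t}$ cannot map $X$ into itself. This proves (N). ∎
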